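# Discarding independent attributes in multiclass classification: the sharp threshold and constants, with an application to clay bricks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholamjiak et al. classified the compressive strength of clay bricks, deleted one attribute at a time, and concluded that two attributes can be discarded together. We study how far such an inference can go. Suppose that $d$ attributes are conditionally independent given the retained ones. Let $\mathcal E$ be the sum of the misclassification rates of $d$ classifiers, each omitting one of them, and let $a$ be the best accuracy attainable without all of them. For any number of classes, we prove that $\mathcal E\ge 1-a(1+\ln(1/a))$. Thus $\mathcal E<1$ guarantees an accuracy that depends neither on $d$ nor on the number of classes, whereas the Efron–Stein inequality requires $\mathcal E<1/2$. An example shows that the threshold $1$ and the order $a\ln(1/a)$ cannot be improved. We also prove that $1-a\le \mathcal E/(d(2^{1/d}-1))$, with optimal constant.

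For two attributes, we find the exact trade-off under conditional independence, and the optimal constant under a bound on the conditional maximal correlation. If the two relevant errors in the brick study are taken as population values and conditional independence is granted, the accuracy they guarantee is $24.75\%$, for five classes.

*2020 Mathematics Subject Classification.* 60E15, 62H30, 68T05.

*Key words and phrases.* attribute deletion; multiclass classification; Efron–Stein inequality; product spaces; clay bricks.

## 1. Introduction

Every attribute used to grade a clay brick has to be measured, so it is useful to know which attributes can be omitted. A common test retrains the classifier once for each attribute, with that attribute deleted [14].

Cholamjiak, Lawanwadeekul, Kankam, Cholamjiak and Jun-on [6] make two contributions. They prove weak convergence of an inertial projected forward-backward algorithm, and they use the algorithm to run this test on seven attributes of clay bricks. Deleting firing temperature (FT), firing shrinkage (FS) or apparent porosity (AP) gives the same accuracy. From this they conclude that FS and AP need not be collected when FT is available. The present paper concerns this second contribution.

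The conclusion is about deleting a group of attributes, while the evidence is about deleting one at a time. Without assumptions there is no such implication, since two copies of the label can each be deleted at no cost. Cover and Van Campenhout [7] showed more generally that subsets of attributes can be ranked in any order compatible with inclusion. For independent attributes an implication does exist, but the standard inequalities are not sharp for misclassification errors.

Our aim is to find the best guarantees of this kind when there are many classes, as there are for strength grades. The main result is that the decisive value of the total single-deletion error is $1$. We determine the order of the guarantee near this threshold and the optimal constant in the linear bound. For two independent attributes, we solve the problem exactly. The results hold for arbitrary classifiers, so no change of training algorithm can improve them.

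Section 2 formulates the problem and reviews earlier work. Section 3 contains the theorems and their proofs. Section 4 compares the bounds numerically, Section 5 applies them to the brick study, and Section 6 concludes.

## 2. Mathematical Background

Let $Y$ be a random label with finitely many classes. The attributes are $W,X_1,\dots,X_d$, with values in standard Borel spaces. Here $W$ collects the retained attributes, and $X_1,\dots,X_d$ are the candidates for deletion. The label need not be a function of the attributes.

Write $X_{-i}=(X_l)_{l\ne i}$, and let $h_i=h_i(W,X_{-i})$ be any measurable classifier that omits $X_i$. Put

$$
e_i=\mathbb P(h_i\ne Y),\qquad \mathcal E=\sum_{i=1}^d e_i,\qquad a=\mathbb E\max_k\mathbb P(Y=k\mid W).
$$

Thus $a$ is the best accuracy attainable from $W$ alone. Except in Theorem 3.10, we assume:

**(I)** $X_1,\dots,X_d$ are conditionally independent given $W$.

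Our bounds in terms of $a$ have the form $\mathcal E\ge f(a)$ with $f$ convex. By conditioning on $W$ and applying Jensen's inequality, it suffices to prove them when $W$ is constant. In that case, we write the law of $Y$ as

$$
p_1\ge p_2\ge\cdots\ge p_K,\qquad s_j=p_1+\cdots+p_j,\qquad s_0=0,
$$

so that $a=p_1$. The total variation distance is denoted by $\operatorname{TV}(q,m)=\frac12\sum_k|q_k-m_k|$.

In 1981, Efron and Stein [9] proved their variance inequality. Its standard form [4], applied to the indicators of the classes, gives

$$
1-a\le 1-\sum_kp_k^2\le 2\mathcal E. \tag{2.1}
$$

When $\mathcal E\ge1/2$, this gives no positive lower bound on $a$.

Information-theoretic bounds for deleted attributes were given by Beraha et al. [1] and Gutknecht et al. [11]. For $K$ equally likely classes, the inequalities of Han and Fano (see [4]) give $\ln K\le\mathcal E(1+\ln(dK/\mathcal E))$. This forces $\mathcal E$ towards $1$ only when $\ln K$ is much larger than $\ln d$, and it leaves a gap of order $(1+\ln d)/\ln K$. We show that the gap is of order $(\ln K)/K$ for every $d\ge2$.

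For two classes, the problem belongs to isoperimetry in product spaces [3, 8, 12]. For noiseless labels, the least value of $e_i$ is one of the influences studied by Keller [13]. In 1997, Bobkov [2] treated uniform enlargement in products of exponential measures, a continuous counterpart of the two-class case of Theorem 3.8. We regard the two-class constant $1/\ln2$, the use of boxes as extremal sets, and induction over coordinates as belonging to this line of work. Our contribution is the treatment of arbitrarily many classes.

## 3. Main Theorems

For $d\ge1$ and $t\in[0,1]$, define

$$
\psi_d(t)=d\,(t^{1-1/d}-t),
$$

with $\psi_1(t)=1-t$. These functions are concave, and $0\le\psi_{d+1}(t)\le\psi_d(t)\le1-t$.

We first give the example. It selects the label by a highest-priority rule, a device familiar from min-hashing [5] and used for partitions of the discrete cube in [15].

**Construction 3.1.** Given $d\ge2$ and $p_1\ge\cdots\ge p_K>0$ with sum $1$, put $t_j=s_j^{1/d}$ and let $c(x)=j$ for $x\in(t_{j-1},t_j]$. Let $W$ be constant, let $X_1,\dots,X_d$ be independent and uniform on $(0,1]$, and set

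$$
Y=c\Big(\max_lX_l\Big),\qquad h_i=c\Big(\max_{l\ne i}X_l\Big).
$$

Then $Y$ has law $p$. The classifier $h_i$ errs exactly when, for some $j$, we have $X_i\in(t_{j-1},t_j]$ and all other attributes are at most $t_{j-1}$. Hence all $e_i$ are equal, and

$$
\mathcal E=d\sum_jt_{j-1}^{d-1}(t_j-t_{j-1})=\sum_js_j\,\psi_d(s_{j-1}/s_j). \tag{3.1}
$$

The lower bound uses the following function. For a nonnegative list $m_1\ge\cdots\ge m_n$ with $m_1>0$ and partial sums $s_j$, put

$$
r_j=\frac{m_j}{s_j},\qquad G(m)=\sum_j\frac{m_j^2}{s_j},\qquad \gamma_j(m)=2r_j-\sum_{l\ge j}r_l^2 .
$$

For an unsorted list, $G$ is evaluated after sorting.

**Lemma 3.2.** Let $m$ be as above, with total $S$.

1. $G$ is convex. For every nonnegative $q$, we have $\langle\gamma(m),q\rangle\le G(q)$, with equality at $q=m$.
2. Append an entry $y\in(0,m_n]$ to $m$, and put $r=y/(S+y)$. Then $G$ increases by $yr$, each old $\gamma_l$ decreases by $r^2$, and the new coordinate of $\gamma$ is $2r-r^2$.
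3. $\gamma_j(m)\ge m_j/S$ for every $j$.
4. Let $q$ be a possibly empty list with total $M$, all of whose entries are at least $y>0$. Then, for $z>0$,

$$
G(z+y,q)-G(z,q)\le y-\frac{y^2M}{(z+M)(z+M+y)} .
$$

*Proof.* (1) For each fixed ordering, the sum $\sum_j q_j^2/(q_1+\cdots+q_j)$ is convex in $q$, with $0/0=0$. Suppose that adjacent entries $x\ge y>0$ are preceded by mass $s$. Placing $x$ first instead of $y$ increases the sum by

$$
\frac{xy}{s+x+y}\Big(\frac{x}{s+x}-\frac{y}{s+y}\Big)\ge0 .
$$

Zero entries have no effect. So $G$ is the maximum of these convex sums. Now add the inequalities

$$
\frac{q_j^2}{q_1+\cdots+q_j}\ge2r_jq_j-r_j^2(q_1+\cdots+q_j),
$$

which are equalities at $q=m$.

(2) This follows from the definitions.

(3) For $l>j$, we have $r_l^2\le m_jm_l/(s_{l-1}s_l)=m_j(1/s_{l-1}-1/s_l)$. Therefore $\gamma_j\ge r_j-r_j^2+m_j/S\ge m_j/S$.

(4) The function $z\mapsto G(z,q)$ is continuous and piecewise smooth. Let $M_0$ be the mass preceding $z$ in the sorted list. Away from ties,

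$$
1-\partial_zG(z,q)=\Big(\frac{M_0}{M_0+z}\Big)^2+\sum_{l\text{ after }z}\Big(\frac{q_l}{s_l}\Big)^2\ge\frac{yM}{(z+M)^2},
$$

where $s_l$ now denotes the partial sums of that list. Here we used $M_0^2\ge yM_0$ and $q_l^2\ge yq_l$. Integration from $z$ to $z+y$ proves (4). $\square$

The next lemma is the key estimate. It says that $G$ exceeds its tangent plane by at most the total variation distance.

**Lemma 3.3.** Let $q$ and $m$ be probability vectors, indexed so that $m$ is nonincreasing. Then

$$
G(q)\le\langle\gamma(m),q\rangle+\operatorname{TV}(q,m).
$$

*Proof.* By continuity, we may assume that all $m_l>0$. Divide the simplex into polytopes according to whether $q_l\le m_l$ or $q_l\ge m_l$, for each $l$. On each polytope, $\operatorname{TV}(\cdot,m)$ is affine. Since $G$ is convex, it suffices to check the vertices.

At a vertex, at most one coordinate lies outside $\{0,m_l\}$, since two such coordinates could be perturbed in opposite directions. Thus a vertex arises from $m$ by moving the whole mass $T$ of a possibly empty set $B$ of indices to one index $j\notin B$. Its distance from $m$ is $T$. Writing $R$ for the remaining indices, we must prove

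$$
G(T+m_j,m_R)\le T+\gamma_j(m)(T+m_j)+\sum_{l\in R}\gamma_l(m)m_l. \tag{3.2}
$$

We do this for all positive nonincreasing lists, of any total.

**Step 1.** Let $m$ be a possibly empty list with total $S$, whose indices are partitioned into $B$ and $R$. Let $T$ be the mass of $B$, and let $x>0$ be no larger than any entry. We claim that

$$
G(T+x,m_R)\le T+\sum_{l\in R}\gamma_l(m)m_l+\frac{x(T+x)}{S+x}. \tag{3.3}
$$

We build $m$ by appending its entries one at a time. While $B$ is empty, (3.3) is an equality, by Lemma 3.2(1) and (2). Let $D$ denote its right side minus its left side. Append an entry $y\ge x$, and put $r=y/(S+y)$ and $r'=x/(S+x)\le r$.

Suppose first that $y$ joins $R$ and that $B\ne\emptyset$. Then $T\ge y$, so $y$ is a smallest entry on the left, and the left side increases by $y^2/(S+x+y)$. By Lemma 3.2(2), the sum over $R$ increases by

$$
-r^2(S-T)+y(2r-r^2)=yr+r^2T .
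$$

The last term of (3.3) decreases by $r'y(T+x)/(S+x+y)$. Hence $D$ increases by

$$
\frac{rxy}{S+x+y}+\frac{rTy}{S+y}-\frac{r'y(T+x)}{S+x+y}\ \ge\ \frac{(r-r')y(T+x)}{S+x+y}\ \ge\ 0 .
$$

Suppose next that $y$ joins $B$, and put $M=S-T$. The right side increases by

$$
y-r^2M+\frac{xyM}{(S+x)(S+x+y)} .
$$

Applying Lemma 3.2(4) with $z=T+x$ to the left side, we see that $D$ increases by at least

$$
M\Big(\frac{y}{S+x}\cdot\frac{x+y}{S+x+y}-r^2\Big).
$$

This is nonnegative because both fractions are at least $r$. So (3.3) holds.

**Step 2.** We prove (3.2) when $j$ is the last index. Write $m=(m',x)$, let $S$ be the total of $m'$, and put $r=x/(S+x)$. By Lemma 3.2(2), the right side of (3.2) equals

$$
T+\sum_{l\in R}\gamma_l(m')m_l+r(2T+x).
$$

This is at least the right side of (3.3) for $m'$.

**Step 3.** We append the entries that follow $m_j$. Let $S$ be the current total, let $y$ be the next entry, and put $r=y/(S+y)$.

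If $y$ joins $R$, the left side of (3.2) increases by $yr$. The right side increases by $-r^2S+y(2r-r^2)=yr$ as well.

If $y$ joins $B$, the left side increases by at most $y$, by Lemma 3.2(4). The right side increases by $y+y(\gamma_j-r)$, where $\gamma_j$ is the value before appending. Lemma 3.2(3) gives $\gamma_j\ge m_j/S\ge r$.

Thus (3.2) is preserved in both cases. $\square$

**Theorem 3.4.** Assume (I). For every $d$ and every number of classes, the following hold.

1. If $W$ is constant, then $\mathcal E\ge1-G(p)$.
2. In general, $\mathcal E\ge1-a\big(1+\ln(1/a)\big)$.
3. For every $d\ge2$ and every $p$, Construction 3.1 satisfies $\mathcal E\le1-\frac{d-1}{2d}\,G(p)$.

*Proof.* (1) We use induction on $d$. If $d=1$, then $h_1$ is constant and $\mathcal E\ge1-p_1\ge1-G(p)$.

Let $d\ge2$. Let $q(x)$ be the law of $Y$ given $X_d=x$, and let $m$ be the law of $h_d$. Index the classes so that $m$ is nonincreasing. Given $X_d=x$, the induction hypothesis applies to $h_1,\dots,h_{d-1}$. Moreover, $h_d$ still has law $m$, so it errs with conditional probability at least $\operatorname{TV}(q(x),m)$. Lemmas 3.3 and 3.2(1) give

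$$
\begin{aligned}
\mathcal E&\ge\mathbb E\big[1-G(q(X_d))+\operatorname{TV}(q(X_d),m)\big]\\
&\ge1-\langle\gamma(m),\mathbb Eq(X_d)\rangle\ \ge\ 1-G(p).
\end{aligned}
$$

(2) For constant $W$, we have

$$
G(p)\le p_1\sum_j\frac{p_j}{s_j}\le p_1\Big(1+\int_{p_1}^1\frac{ds}{s}\Big)=a\big(1+\ln(1/a)\big).
$$

The last expression is concave in $a$, so the general case follows by conditioning.

(3) Put $\varphi(r)=r-\psi_d(1-r)$. By (3.1), $1-\mathcal E=\sum_js_j\varphi(p_j/s_j)$. We have $\varphi(0)=\varphi'(0)=0$ and

$$
\varphi''(r)=\frac{d-1}{d}(1-r)^{-1-1/d}\ge\frac{d-1}{d}.
$$

Hence $\varphi(r)\ge\frac{d-1}{2d}r^2$, which proves (3). $\square$

So, for every class distribution and every $d\ge2$, the largest possible value of $1-\mathcal E$ is $G(p)$ up to a factor of at most $2d/(d-1)$. For $K$ equally likely classes, $G(p)=H_K/K$, where $H_K=1+\frac12+\cdots+\frac1K$.

**Corollary 3.5.** Let $a_*(\eta)$ be the infimum of $a$ over all problems and classifiers satisfying (I) and $\mathcal E\le1-\eta$, with any $d$ and any number of classes. Then $a_*(0)=0$, and $a_*(\eta)>0$ for $0<\eta\le1$. As $\eta\downarrow0$,

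$$
(1+o(1))\frac{\eta}{\ln(1/\eta)}\le a_*(\eta)\le(2+o(1))\frac{\eta}{\ln(1/\eta)} .
$$

*Proof.* The lower bounds follow from $a(1+\ln(1/a))\ge\eta$. For the upper bound, let $K$ be the largest integer with $H_K/(2K)>\eta$, so that $K\sim\ln(1/\eta)/(2\eta)$. Apply Theorem 3.4(3) to $K$ equally likely classes, with $d$ large. Then $\mathcal E\le1-\eta$ and $a=1/K$. Letting $\eta\downarrow0$ also gives $a_*(0)=0$. $\square$

We next find the optimal constant in (2.1). Let $W$ be constant. We separate the two kinds of error for each class $k$:

$$
u_k=\sum_i\mathbb P(h_i=k,\,Y\ne k),\qquad v_k=\sum_i\mathbb P(h_i\ne k,\,Y=k).
$$

Note that $\sum_ku_k=\sum_kv_k=\mathcal E$. The freedom to weight these errors unequally lets us pass from two classes to many without loss in the constant.

**Lemma 3.6.** Let $\chi\ge0$ be concave on $[0,1]$ and positive on $(0,1)$, with $\chi(1)=0$. Suppose that $L(t)=t(1-t)/\chi(t)$ is concave on $(0,1)$, and that

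$$
\alpha u_k+\beta v_k\ge\min\{\alpha\chi(p_k),\beta\chi(1-p_k)\} \tag{3.4}
$$

for all $k$ and all $\alpha,\beta>0$. Then $1-a\le\mathcal E/(2\chi(1/2))$.

*Proof.* We may assume that $a<1$. Take $\alpha=1/\chi(a)$ and $\beta=1/\chi(1-a)$. The function $J(t)=\min\{\alpha\chi(t),\beta\chi(1-t)\}$ is concave, with $J(0)=0$ and $J(a)=1$. Since $p_k\le a$, we get $J(p_k)\ge p_k/a$. Summing (3.4) gives $(\alpha+\beta)\mathcal E\ge1/a$. Therefore

$$
1-a\le\big(L(a)+L(1-a)\big)\mathcal E\le2L(1/2)\,\mathcal E=\frac{\mathcal E}{2\chi(1/2)}.\qquad\square
$$

**Lemma 3.7.** If (I) holds and $W$ is constant, then (3.4) holds with $\chi=\psi_d$.

*Proof.* Fix $k$, $\alpha$ and $\beta$. Put $t=p_k$ and $J_d(z)=\min\{\alpha\psi_d(z),\beta\psi_d(1-z)\}$. For $d=1$, the classifier is constant, so either $u_k=1-t$ or $v_k=t$, as required.

Assume the result for $d$ attributes and consider $d+1$. Write $\psi=\psi_d$, $J=J_d$ and $m=\mathbb P(h_{d+1}=k)$. Conditioning on $X_{d+1}$ gives

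$$
\alpha u_k+\beta v_k\ge\mathbb EF\big(\mathbb P(Y=k\mid X_{d+1})\big),
$$

where $F(z)=J(z)+\alpha(m-z)_++\beta(z-m)_+$.

The function $F$ is concave on $[0,m]$ and on $[m,1]$. It therefore lies above its piecewise linear interpolant $\ell$ at $0,m,1$, whose values there are $\alpha m$, $J(m)$ and $\beta(1-m)$. This interpolant is convex, because

$$
J(m)\le\min\{\alpha(1-m),\beta m\}\le(\alpha+\beta)m(1-m).
$$

By Jensen's inequality, it remains to show that $\ell(t)\ge J_{d+1}(t)$. This is clear for $t\in\{0,1\}$. By the symmetry $(t,m,\alpha,\beta)\mapsto(1-t,1-m,\beta,\alpha)$, we may assume that $t=sm>0$ with $0<s\le1$. Then

$$
\ell(t)=sJ(m)+\alpha x,\qquad\text{where } x=(1-s)m .
$$

If $J(m)=\alpha\psi(m)$, the arithmetic–geometric mean inequality gives

$$
\ell(t)=\alpha t\big(dm^{-1/d}+s^{-1}-d-1\big)\ge\alpha t(d+1)\big(t^{-1/(d+1)}-1\big)=\alpha\psi_{d+1}(t).
$$

Otherwise, put $q=1-m$. Then $J(m)=\beta\psi(q)<\alpha\psi(m)\le\alpha q$, so $q>0$ and $\beta\psi(q)/q\le\alpha$. We also have

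$$
\psi'(q)=\frac{\psi(q)}q-q^{-1/d}\le\frac{\psi(q)}q-1,\qquad x\ge(1-s)\psi(q).
$$

Since $1-t=q+x$, concavity gives

$$
\psi(1-t)\le\psi(q)+x\psi'(q)\le s\psi(q)+x\,\psi(q)/q .
$$

Hence $\beta\psi_{d+1}(1-t)\le\beta\psi(1-t)\le\ell(t)$. $\square$

**Theorem 3.8.** Assume (I). For every number of classes,

$$
1-a\le\frac{\mathcal E}{d(2^{1/d}-1)}\le\frac{\mathcal E}{\ln2}.
$$

The first constant is optimal for every $d$, and $1/\ln2$ is the optimal constant independent of $d$.

*Proof.* The function

$$
\frac{t(1-t)}{\psi_d(t)}=\frac1d\sum_{j=1}^dt^{j/d}
$$

is concave. Also, $2\psi_d(1/2)=d(2^{1/d}-1)$, which decreases to $\ln2$. Lemmas 3.6 and 3.7 give the inequalities.

For $d=1$, equality holds for an optimal classifier. For $d\ge2$, Construction 3.1 with $p=(1/2,1/2)$ has $a=1/2$ and $\mathcal E=\psi_d(1/2)$, so equality holds again. $\square$

The conclusion of [6] concerns two attributes. In that case, Construction 3.1 is exactly optimal. Define

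$$
\Gamma(p)=\sum_j\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big)^2,\qquad \delta_j=\big(\sqrt j-\sqrt{j-1}\big)^2 .
$$

Let $g:(0,1]\to(0,1]$ be the piecewise linear function with nodes

$$
g(1/n)=\frac{\delta_1+\cdots+\delta_n}{n},\qquad n=1,2,\dots
$$

**Theorem 3.9.** Assume (I) and let $d=2$.

1. If $W$ is constant, then $\mathcal E\ge1-\Gamma(p)$. Equality is attained for every $p$.
2. In general, $\mathcal E\ge1-g(a)$. Equality is attained for every $a\in(0,1]$, with $\lceil1/a\rceil$ classes and $e_1=e_2$.

*Proof.* (1) Put $c_k^2=\mathbb P(Y=h_1=h_2=k)$, with $c_k\ge0$, and $\nu=\mathbb P(h_1\ne Y,\,h_2\ne Y)$. Counting errors gives

$$
\mathcal E=1-\sum_kc_k^2+\nu .
$$

The classifiers $h_1$ and $h_2$ are independent, so $c_k^2\le\mathbb P(h_1=k)\mathbb P(h_2=k)$. For any set $B$ of $j$ classes, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{k\in B}c_k\Big)^2\le\mathbb P(h_1\in B,\,h_2\in B)\le\mathbb P(Y\in B)+\nu\le s_j+\nu .
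$$

Sort $c$ in nonincreasing order. Put $b_1=\sqrt{s_1+\nu}$ and $b_j=\sqrt{s_j+\nu}-\sqrt{s_{j-1}+\nu}$ for $j\ge2$. The partial sums of $c$ are at most those of $b$. Summation by parts gives $\|c\|^2\le\langle c,b\rangle$, and hence $\|c\|\le\|b\|$.

For $j\ge2$, we have $0\le b_j\le\sqrt{s_j}-\sqrt{s_{j-1}}$. Therefore $\|c\|^2\le\nu+\Gamma(p)$, which proves the bound. Formula (3.1) with $d=2$ equals $1-\Gamma(p)$, so the bound is attained.

(2) We use the decomposition into uniform laws familiar from bounds between entropy and error probability [10]. The slope of $g$ on $[1/(n+1),1/n]$ is

$$
\delta_1+\cdots+\delta_n-n\delta_{n+1}.
$$

Since $(\delta_j)$ decreases, these slopes are positive and increase with $n$. So $g$ is increasing and concave.

Let $U_n$ be the uniform law on the first $n$ classes. Every nonincreasing $p$ is a convex combination $\sum_n\theta_nU_n$, and then $p_1=\sum_n\theta_n/n$. The formula defining $\Gamma$ is convex in $p$. Thus

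$$
\Gamma(p)\le\sum_n\theta_n\,g(1/n)\le g(p_1).
$$

Conditioning on $W$ proves the bound.

For equality at $a=1/n$, use Construction 3.1 with $p=U_n$. For $1/(n+1)<a<1/n$, let $W\in\{n,n+1\}$ satisfy $\mathbb E(1/W)=a$, and use Construction 3.1 with $p=U_W$ conditionally on $W$. $\square$

Finally, we allow dependence. The maximal correlation of $X_1$ and $X_2$ is the supremum of the correlations between square-integrable functions of $X_1$ and of $X_2$.

**Theorem 3.10.** Let $d=2$. Suppose that, given $W$, the maximal correlation of $X_1$ and $X_2$ is almost surely at most $\rho\in[0,1)$. Put $\tau=1-\rho$. Then, for every number of classes,

$$
1-a\le\frac{1+\sqrt{1+\tau^2}}{2\tau}\,\mathcal E ,
$$

and the constant is optimal for every $\rho$.

*Proof.* Let $W$ be constant, and fix a class with $t=p_k\in(0,1)$. Let $Z_i$ be the indicator of $\{h_i=k\}$, and put

$$
\mu=\tfrac12(\mathbb EZ_1+\mathbb EZ_2)=t+\tfrac12(u_k-v_k).
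$$

The correlation assumption gives

$$
\begin{aligned}
u_k+v_k&\ge\mathbb E(Z_1-Z_2)^2\\
&\ge\tau(\operatorname{Var}Z_1+\operatorname{Var}Z_2)+(\mathbb EZ_1-\mathbb EZ_2)^2\ \ge\ 2\tau\mu(1-\mu).
\end{aligned}
$$

Thus $Q(u_k,v_k)\ge0$, where

$$
Q(u,v)=u+v-2\tau\Big(t+\frac{u-v}2\Big)\Big(1-t-\frac{u-v}2\Big).
$$

The function $Q$ is convex and negative at the origin. It vanishes at $(\chi(t),0)$ and $(0,\chi(1-t))$, where

$$
\chi(t)=\frac{\sqrt{\rho^2+4\tau t}-\rho-2\tau t}{\tau}.
$$

Hence $u_k/\chi(t)+v_k/\chi(1-t)\ge1$, which implies (3.4). For $p_k\in\{0,1\}$, (3.4) is trivial because $\chi(0)=\chi(1)=0$.

Both $\chi$ and

$$
\frac{t(1-t)}{\chi(t)}=\frac{\sqrt{\rho^2+4\tau t}+\rho+2\tau t}{4\tau}
$$

are concave, and $\chi(1/2)=(\sqrt{1+\tau^2}-1)/\tau$. Lemma 3.6 now gives the inequality.

For sharpness, let $X_1$ be uniform on $(0,1]$. With probability $\rho$ put $X_2=X_1$, and otherwise take an independent uniform $X_2$. The maximal correlation is $\rho$. Choose $z\in(0,1)$ with $\rho z+\tau z^2=1/2$, and set

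$$
Y=\mathbf 1\{\max(X_1,X_2)\le z\},\qquad h_1=\mathbf 1\{X_2\le z\},\qquad h_2=\mathbf 1\{X_1\le z\}.
$$

Then $a=1/2$ and $\mathcal E=2z-1=\chi(1/2)$, so equality holds. $\square$

## 4. Numerical Results

Table 1 evaluates the formulas for $K$ equally likely classes, under (I) with $W$ constant. The three lower bounds hold for every $d$. As $d\to\infty$, the value (3.1) of Construction 3.1 decreases to $K^{-1}\ln(K^K/K!)$.

**Table 1.** Bounds on the smallest possible total error $\mathcal E$.

| $K$ | Efron–Stein (2.1) | Theorem 3.8 | Theorem 3.4(1) | Construction 3.1, $d\to\infty$ | Exact value, $d=2$ |
|---|---|---|---|---|---|
| 2 | 0.250 | 0.347 | 0.250 | 0.347 | 0.414 |
| 3 | 0.333 | 0.462 | 0.389 | 0.501 | 0.576 |
| 5 | 0.400 | 0.555 | 0.543 | 0.652 | 0.720 |
| 10 | 0.450 | 0.624 | 0.707 | 0.792 | 0.843 |
| 100 | 0.495 | 0.686 | 0.948 | 0.968 | 0.979 |

Theorem 3.8 gives the better lower bound for few classes, and Theorem 3.4 gives the better one for many classes.

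## 5. Discussion in Real-World Application

In every row of Table 5 of [6], precision, recall and F1 score coincide, and $\mathrm{ACC}=1-\frac25(1-\mathrm{F1})$. These are the identities obtained by pooling the one-versus-rest counts of five classes. We therefore read F1 as the proportion of correctly classified bricks. Deleting FS or AP then gives an error of $1/3$ in each case. We treat these two errors as population values and ignore sampling error.

Let $X_1,X_2$ be FS and AP, and let $W$ contain the other five attributes. Then $\mathcal E=2/3$, so (2.1) says nothing. If (I) is granted, Theorem 3.9 gives $g(a)\ge1/3$. Since $g(1/5)=0.28002\ldots$ and $g(1/4)=0.33609\ldots$, we obtain

$$
a\ge g^{-1}(1/3)=0.2475\ldots
$$

This value is attained by a five-class problem with $e_1=e_2=1/3$. It is therefore the exact guarantee supplied by these two entries, and random guessing already achieves $0.2$. To guarantee $a\ge2/3$ in the same way, one would need $\mathcal E\le\frac23(\sqrt2-1)$, or about $13.8\%$ error for each deletion.

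In [6], FS and AP are described as interrelated. By Theorem 3.10, dependence between the two discarded attributes weakens the guarantee. The optimal constant is $1.207$ at $\rho=0$, $2.118$ at $\rho=0.5$ and $10.025$ at $\rho=0.9$. Equal single-deletion errors also do not indicate dependence, as Construction 3.1 shows.

Nor can the errors $e_i$ be replaced by their increases over the full model. Let $X_1,X_2$ be independent fair bits. Let $Y$ be their common value when they agree, and an independent fair bit otherwise. The best error is $1/4$ with both attributes and with either one alone, but it is $1/2$ with neither.

These are worst-case statements, and they do not show that FS and AP are needed for real bricks. Retraining with both attributes deleted would test that directly.

## 6. Conclusion

For conditionally independent attributes, single-deletion errors guarantee a positive accuracy after joint deletion, uniformly in the numbers of classes and attributes, exactly when their sum is below $1$. We determined this guarantee near the threshold within an asymptotic factor of $2$, and found the optimal constant in the linear bound for every $d$. For two attributes, we obtained the exact trade-off under conditional independence and the optimal constant under bounded conditional maximal correlation.

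We have not determined the exact minimum of $\mathcal E$ for a general class distribution when $d\ge3$. It remains open whether Construction 3.1 is optimal in that case, as it is for $d=2$.
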